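\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\bPhi}{\mathbf{\Phi}}
\newcommand{\bPsi}{\mathbf{\Psi}}
\newcommand{\Real}{\mathbf{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tp}{^{\top}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\av}[1]{\langle#1\rangle}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\Prob}{\mathbf{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\poly}{poly}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\title{Optimal constraint sampling for provably efficient\\ apprenticeship learning}
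\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study apprenticeship learning in Markov decision processes that are too large to enumerate, with occupancy measures approximated by $d$ features. Kamoutsi, Banjac and Lygeros showed that order $\eps^{-4}$ sampled Bellman flow constraints suffice to compete, up to error $\eps$, with every policy in the resulting class. Their bound charges the comparator order $1/\eps$ times its constraint violation. With the same access to the model, we make the coefficient of the violation independent of $\eps$ and use only order $(\sqrt d+\log(1/\delta))/\eps$ constraints, where $\delta$ is the failure probability. The running time is nearly linear in $1/\eps$. We also determine the whole trade-off between the coefficient and the number of constraints, up to a universal constant and jointly in all problem parameters. There is a critical value of the coefficient. Above it the optimal rate is $\eps^{-1}$, at it the optimal rate is $\eps^{-2}$, and below it no bound independent of the size of the process is possible. The algorithm averages a few draws from regularized Gibbs distributions.
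\end{abstract}

\section{Introduction}

In apprenticeship learning (AL), a learner observes an expert acting in a Markov decision process (MDP) and must do about as well under a cost that it never sees. When the cost is a combination of known basis functions, it is enough to match the expert's expected discounted value of each of them. The first methods did so by solving a sequence of planning problems~\cite{AN04,SS07}. Syed, Bowling and Schapire~\cite{SBS08} replaced this sequence by one linear program over occupancy measures, whose size grows with the number of states.

For large MDPs with a known cost, Abbasi-Yadkori, Bartlett and Malek~\cite{ABM14} restricted such programs to the span of $d$ features and penalized the constraints. After order $\eps^{-4}$ stochastic subgradient steps, their policy competes with each member of the class up to $O(\eps)+V/\eps$, where $V$ is the constraint violation of the comparator. Tuning the penalty turns $V/\eps$ into $O(\sqrt V)$ at essentially the same cost~\cite{ABCM19}. A second method in~\cite{ABM14}, based on constraint sampling~\cite{FV04}, uses $O(\frac d\eps\log\frac1\eps)$ constraints. It must be told in advance how much each constraint may be violated, and it competes only with parameters that respect these tolerances.

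Kamoutsi, Banjac and Lygeros~\cite{KBL19} carried the penalty method over to AL, with the rate $\eps^{-4}$ and the term $V/\eps$. Theirs is the theorem that we improve. Later work reaches the rate $\eps^{-2}$ from sampled transitions, but it needs features that also approximate value functions~\cite{KBL21}, or linear structure in the transition law~\cite{MNV25}. Neither is available in the setting of~\cite{KBL19}.

We determine the optimal guarantee in that setting. Let $H$ be the effective horizon and $L$ the largest possible one-stage cost. Let $\rho$ be the radius of the parameter set and $C$ the importance sampling constant of~\cite{KBL19}. For every $\kappa\in(0,1]$, Theorem~\ref{thm:upper} gives a policy whose imitation loss exceeds that of any vector in the feature class by at most $(1+\kappa)LH\,V+\eps$. It uses order
\[
\frac{LH\rho C}{\kappa\,\eps}\Big(\sqrt d+\log\frac1\delta\Big)
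\]
sampled constraints, and time nearly linear in this number. The theorem also covers $\kappa=0$ and gives a better bound for very large $d$. Theorem~\ref{thm:lower} matches the full bound up to a universal constant, even for learners that choose constraints adaptively and return arbitrary policies. It also shows that $\kappa<0$ is impossible.

The rate $1/\eps$ comes from a small-loss phenomenon, which is classical for smooth losses~\cite{SST10}. For nonnegative convex $1$-Lipschitz losses on the unit ball, Sakaue~\cite{S26} recently proved an online regret bound of order $\sqrt d+(\sqrt d\,S)^{1/2}$, where $S$ is the total loss of the comparator; see also~\cite{GGL26}. This is the closest optimization result, and the scale $\sqrt d$ already appears there. Applied directly to our penalized objective, a bound of this form multiplies the comparator's imitation loss by $1+\kappa$ along with its penalty. The imitation loss need not be small, and the guarantee of~\cite{KBL19} requires its coefficient to be exactly one. We therefore prove a composite, high-probability bound in which only the penalty is inflated (Proposition~\ref{prop:sco}).

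Several of our tools are borrowed. A penalty weight of order $H$ appears, for value function approximation, in~\cite{DFM12}. The regularized Gibbs distribution and its use as a stable optimizer come from private optimization~\cite{GLL22}. Averaging over a suffix of sample sizes, analyzed by a forward and a reverse martingale, is due to Aden-Ali et al.~\cite{ACSZ23}. We combine these with a multiplicative stability estimate and with a localization argument that lets a few Gibbs draws replace the whole suffix.

\textbf{Notation.\ }
Rows and columns of a matrix $A$ are written $A_{i,:}$ and $A_{:,j}$. Matrix norms are induced norms, so $\norm{A}_\infty$ is the largest $\ell_1$-norm of a row and $\norm{A}_1$ that of a column. The positive and negative parts of $u$ are $[u]_+$ and $[u]_-$, with $u=[u]_+-[u]_-$. Lipschitz constants on $\Real^d$ refer to $\norm{\cdot}_2$. A convex body is a compact convex set of positive volume. Logarithms are natural. From here on, $O(\cdot)$ hides only universal constants.

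\section{Preliminaries}

We work with finite sets $\X$ of states and $\A$ of actions, an initial distribution $\nu_0$, and a discount factor $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. The transition law is the matrix $P\in\Real^{|\X||\A|\times|\X|}$ with entries $P(x'|x,a)$. The matrix $B$ has the same shape and entries $B_{(x,a),x'}=\mathbf 1\{x=x'\}$.

The occupancy measure of a policy $\pi$, which may depend on the history, is
\[
\mu^\pi(x,a)=\sum_{t\ge0}\gamma^t\,\Prob^\pi_{\nu_0}[x_t=x,\,a_t=a].
\]
It has mass $H$, and $\av{\mu^\pi,c}$ is the expected discounted value of a cost $c$. Occupancy measures are exactly the solutions of the Bellman flow constraints $\mu\ge0$ and $(B-\gamma P)\tp\mu=\nu_0$; see~\cite{SBS08}. Any vector $u\in\Real^{|\X||\A|}$ defines a stationary policy $\pi_u(a|x)\propto[u(x,a)]_+$, taken to be uniform where all these weights vanish.

\section{Apprenticeship Learning Framework}

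\subsection{Problem statement}

The learner receives $m$ independent trajectories $(x^k_t,a^k_t)_{t\ge0}$, $k=1,\dots,m$, of an expert policy $\pi_E$.

\begin{assumption}\label{ass:cost}
The true cost is $\bPsi w$ for an unknown $w$ with $\norm w_\infty\le1$. The matrix $\bPsi\in\Real^{|\X||\A|\times n_c}$ is nonzero and has entries in $[-1,1]$.
\end{assumption}

Let $L=\norm{\bPsi}_\infty\le n_c$. The imitation loss of a vector $u$ is
\[
\ell(u)=\sup_{\norm w_\infty\le1}\av{u-\mu^{\pi_E},\bPsi w}=\norm{\bPsi\tp u-\bPsi\tp\mu^{\pi_E}}_1 .
\]
Thus $\ell(\mu^\pi)$ bounds the excess true cost of $\pi$ over the expert. We have $|\ell(u)-\ell(u')|\le L\norm{u-u'}_1$, and hence $\ell(\mu^\pi)\le2LH$ for every policy. We estimate $\bPsi\tp\mu^{\pi_E}$ by
\[
\hat b=\frac1m\sum_{k=1}^m\sum_{t\ge0}\gamma^t\,\bPsi_{(x^k_t,a^k_t),:}\tp .
\]

\subsection{The convex optimization view}

Fix a feature matrix $\bPhi\in\Real^{|\X||\A|\times d}$ and the ball $\Theta=\{\theta\in\Real^d:\norm\theta_2\le\rho\}$. Write $\pi_\theta=\pi_{\bPhi\theta}$ and $\mu_\theta=\mu^{\pi_\theta}$. The violations of the flow constraints are
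\[
V_1(\theta)=\norm{[\bPhi\theta]_-}_1,\qquad
V_2(\theta)=\norm{(B-\gamma P)\tp\bPhi\theta-\nu_0}_1,\qquad V=2V_1+V_2 .
\]

\begin{lemma}[{\cite[Lemma 2]{KBL19}}]\label{lem:flow}
For every $\theta\in\Real^d$, $\norm{\mu_\theta-\bPhi\theta}_1\le H\,V(\theta)$.
\end{lemma}

It follows that
\begin{equation}\label{eq:transfer}
|\ell(\mu_\theta)-\ell(\bPhi\theta)|\le LH\,V(\theta).
\end{equation}
So the convex function $\ell(\bPhi\theta)+LH\,V(\theta)$ is an upper bound on the loss of $\pi_\theta$, and there is no need to force $V$ to be small. Stochastic subgradient descent on this function would give the rate $\eps^{-2}$. To go faster we use a slightly larger penalty and let the surplus absorb the sampling error.

Our access to the model is that of~\cite{KBL19}.

\begin{assumption}\label{ass:access}
The learner knows $\bPsi\tp\bPhi$. It can read rows of $\bPhi$, rows of $(B-\gamma P)\tp\bPhi$ and entries of $\nu_0$. It can sample from, and evaluate, strictly positive distributions $q_1$ on $\X\times\A$ and $q_2$ on $\X$. It knows a positive number $C\ge2C_1+C_2$, where
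\[
C_1=\max_{x,a}\frac{\norm{\bPhi_{(x,a),:}}_2}{q_1(x,a)},\qquad
C_2=\max_x\frac{\norm{\bPhi\tp(B-\gamma P)_{:,x}}_2}{q_2(x)} .
\]
\end{assumption}

The analysis in~\cite{KBL19} also assumes that $\bPhi$ has positive entries and $\norm\bPhi_1=H$. Our upper bound needs neither condition, and our lower bound holds under both.

\section{Algorithm and main results}

Let $f(\theta)=\norm{\bPsi\tp\bPhi\theta-\hat b}_1$. Independent draws $(x^{(t)},a^{(t)})\sim q_1$ and $y^{(t)}\sim q_2$ give the sampled penalty
\begin{equation}\label{eq:h}
h_t(\theta)=LH\left(\frac{2[\bPhi_{(x^{(t)},a^{(t)}),:}\theta]_-}{q_1(x^{(t)},a^{(t)})}
+\frac{\big|(B-\gamma P)_{:,y^{(t)}}\tp\bPhi\theta-\nu_0(y^{(t)})\big|}{q_2(y^{(t)})}\right).
\end{equation}
This function is nonnegative, convex and $G$-Lipschitz with $G=LHC$. Its mean is $g=LH\,V$.

Given $\alpha\in(0,\frac1{30}]$, $\eta>0$ and $\beta\ge1$, set $\lambda=1+15\alpha$, $M=2\rho G$ and
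\begin{equation}\label{eq:params}
n=\left\lceil\min\Big\{\frac{6\sqrt d\,\rho G}{\alpha\eta},\frac{\rho^2G^2}{\eta^2}\Big\}+\frac{M\beta}{\alpha\eta}\right\rceil,\quad
v=\beta+d\log\Big(1+\frac M\eta\Big)+3,\quad J=\lceil98\beta v^2\rceil .
\end{equation}
Let $g_t=\frac1t\sum_{i\le t}h_i$, and let $p_t$ be the probability density on $\Theta$ proportional to $e^{-U_t}$, where
\begin{equation}\label{eq:gibbs}
U_t(\theta)=\frac d\eta\big(f(\theta)+\lambda g_t(\theta)\big)+\frac{d\norm\theta_2^2}{2\rho^2}.
\end{equation}

\begin{algorithm}[ht]
\caption{Averaged Gibbs draws for apprenticeship learning (Gibbs-AL).}\label{alg}
\begin{algorithmic}[1]
\State \textbf{given} $\alpha,\eta,\beta$ and the estimate $\hat b$; compute $n$ and $J$ from \eqref{eq:params}
\State Sample $T=2n$ pairs of constraints and form $h_1,\dots,h_T$ by \eqref{eq:h}
\For{$j=1,\dots,J$, independently,}
\State Draw $\tau_j$ uniformly from $I=\{n,\dots,2n-1\}$, then draw $\theta_j\sim p_{\tau_j}$
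\EndFor
\State Set $\hat\theta=\frac1J\sum_{j=1}^J\theta_j$ and return $\hat\pi=\pi_{\hat\theta}$
\end{algorithmic}
\end{algorithm}

The regularizer in \eqref{eq:gibbs} confines $p_t$ to width $\sigma=\rho/\sqrt d$ in every direction. The next lemma says that a nonnegative Lipschitz function then has the variance one would expect if its range were of order $\sigma G$ rather than $\rho G$. This is why $\sqrt d$ appears in place of $d$.

\begin{lemma}\label{lem:var}
Let $p$ be a density proportional to $\exp(-W(\theta)-\norm\theta_2^2/(2\sigma^2))$ on a convex body, with $W$ convex and continuous. Every nonnegative $G$-Lipschitz function $h$ satisfies
\[
\Var_p(h)\le\min\{3\sigma G\,\E_ph,\ \sigma^2G^2\}.
\]
\end{lemma}

The lemma leads to the following result, which uses no property of MDPs.

\begin{proposition}\label{prop:sco}
Let $f$ be any continuous convex function on $\Theta$. Let $h_1,\dots,h_{2n}$ be i.i.d.\ draws, with mean $g$, from a finite family of nonnegative convex $G$-Lipschitz functions on $\Theta$. With probability at least $1-6e^{-\beta}$, the average $\hat\theta$ in Algorithm~\ref{alg} satisfies
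\[
f(\hat\theta)+g(\hat\theta)\le\min_{\theta\in\Theta}\big\{f(\theta)+(1+17\alpha)g(\theta)\big\}+13\eta .
\]
\end{proposition}

To state the main results, define
\begin{equation}\label{eq:Tstar}
R=\frac{LH\rho C}\eps,\qquad\bar\kappa=\kappa+\frac\eps{LH},\qquad
T^\star(\kappa)=\min\Big\{\frac{\sqrt d\,R}{\bar\kappa},\,R^2\Big\}+\frac R{\bar\kappa}\log\frac8\delta .
\end{equation}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{ass:cost} and~\ref{ass:access} hold, and let $\eps\in(0,LH]$, $\delta\in(0,1)$ and $\kappa\in[0,1]$. Choose
\[
\alpha=\frac{\bar\kappa}{136},\qquad\eta=\frac\eps{52},\qquad\beta=\log\frac8\delta,\qquad
m\ge\frac{32H^2(n_cL+2L^2\beta)}{\eps^2}.
\]
Then Algorithm~\ref{alg} samples $T=O(1+T^\star(\kappa))$ pairs of constraints. With probability at least $1-\delta$, for all $\theta\in\Theta$,
\begin{align}
\ell(\mu^{\hat\pi})&\le\ell(\bPhi\theta)+(1+\kappa)LH\,V(\theta)+\eps\label{eq:A}\\
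&\le\ell(\mu_\theta)+(2+\kappa)LH\,V(\theta)+\eps.\label{eq:B}
\end{align}
Given $\hat b$ and the sampled rows, the algorithm can be implemented, with the same guarantee, in $(T+n_c)\poly(d,\log(T/\delta))$ arithmetic operations.
\end{theorem}

For comparison, take $C=2C_1+C_2$. Theorem~1 of~\cite{KBL19}, run with accuracy parameter $\eps_0$, gives
\[
\ell(\mu^{\hat\pi})\le\ell(\mu_\theta)+\Big(4LH+\frac1{\eps_0}\Big)\big(V_1(\theta)+V_2(\theta)\big)+\eps,
\qquad\eps=\big(2LH^2(L\rho\sqrt d+n_c)+1\big)\eps_0 .
\]
This is vacuous unless $\eps<2LH$, in which case the coefficient of $V_1+V_2$ exceeds $5LH$. With $\kappa=1/2$, the coefficients of $V_1$ and $V_2$ in \eqref{eq:B} are $5LH$ and $\frac52LH$, so \eqref{eq:B} implies the earlier inequality. At the same additive error $\eps$, the prescribed number of sampled pairs falls
\[
\text{from at least}\quad\frac{d^2(LH)^8\rho^6C^2}{\eps^4}\qquad\text{to}\qquad
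O\Big(1+\frac{LH\rho C}{\eps}\big(\sqrt d+\log(1/\delta)\big)\Big).
\]

Proposition~\ref{prop:sco} also applies to discounted planning with a known cost $\norm c_\infty\le1$. Take $f(\theta)=\av{c,\bPhi\theta}$, $L=1$, $\alpha=1/30$ and $\eta=\eps/13$. With Lemma~\ref{lem:flow} this gives $\av{c,\mu_{\hat\theta}}\le\av{c,\mu_\theta}+3HV(\theta)+\eps$ at the rate $\eps^{-1}$, in place of the term $O(\sqrt V)$ and the rate $\eps^{-4}$ of~\cite{ABCM19}.

We now turn to optimality. Fix $\gamma\in[\frac12,1)$, integers $L=n_c\ge1$ and $d\ge3$, and numbers $\rho\ge2$ and $C\ge18H$. The last condition is mild, since $\norm\bPhi_1=H$ already forces $C\ge2H$. Call an instance \emph{admissible} if it satisfies Assumptions~\ref{ass:cost} and~\ref{ass:access} with these parameters, the expert is optimal for the true cost, and $\bPhi$ has positive entries with $\norm\bPhi_1=H$. The sets $\X$ and $\A$ may have any finite size.

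A \emph{learner with budget $(T,m)$} is given $\X,\A,\nu_0,q_1,q_2,\bPsi$, $\bPsi\tp\bPhi$, the exact vector $\bPsi\tp\mu^{\pi_E}$, and $m$ expert trajectories. It makes at most $T$ adaptive, possibly randomized queries. Each query returns a row of $\bPhi$, a row of $(B-\gamma P)\tp\bPhi$, or an entry of $P$. The learner then outputs any policy $\hat\pi$. It \emph{achieves} an inequality if, on every admissible instance, with probability at least $1-\delta$ the inequality holds for all $\theta\in\Theta$. Algorithm~\ref{alg} and the method of~\cite{KBL19} are learners of this kind, with two queries per sampled pair.

\begin{theorem}\label{thm:lower}
There is a universal $c_0>0$ such that the following hold for all $\eps\in(0,LH/1024]$, all $\delta\in(0,1/16]$ and every finite $m$.
\begin{enumerate}[label=(\roman*)]
\item For $\kappa\in[0,1]$, a learner that achieves \eqref{eq:A} has $T\ge c_0T^\star(\kappa)$.
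\item For any $\Lambda<\infty$, a learner that achieves $\ell(\mu^{\hat\pi})\le\ell(\mu_\theta)+\Lambda V(\theta)+\eps$ has $T\ge c_0T^\star(1)$.
\item For $\kappa<0$ and $\eps\le|\kappa|LH/4$, no learner with finite $T$ achieves \eqref{eq:A}.
\end{enumerate}
\end{theorem}

Parts (i) and (iii) identify $LH$ as the critical coefficient in \eqref{eq:A}. As $\eps\to0$, the optimal number of queries is of order $\eps^{-1}$ for fixed $\kappa>0$ and of order $\eps^{-2}$ for $\kappa=0$. By part (ii), Theorem~\ref{thm:upper} with $\kappa=1/2$ is optimal among all guarantees of the form proved in~\cite{KBL19}, however large their coefficient. Theorem~\ref{thm:lower} concerns queries to the model. It does not address the number of expert trajectories, or learners that also have a simulator of $P$.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
A density of the stated form satisfies the Poincar\'e inequality $\Var(\varphi)\le\sigma^2\E\norm{\nabla\varphi}_2^2$ for all Lipschitz $\varphi$~\cite{BL76}. This gives the bound $\sigma^2G^2$.

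For the other bound, let $a$ be a median of $h$, and let $\varphi$ be $[h-a]_+$ or $[h-a]_-$. Since $\varphi>0$ with probability at most $1/2$, the Cauchy--Schwarz inequality gives $(\E\varphi^{3/2})^2\le\frac12\E\varphi^3$. Applying the Poincar\'e inequality to $\varphi^{3/2}$,
\[
\tfrac12\E\varphi^3\le\Var(\varphi^{3/2})\le\tfrac94\sigma^2G^2\E\varphi .
\]
Hence $\E\varphi^2\le(\E\varphi\,\E\varphi^3)^{1/2}\le3\sigma G\E\varphi$. Adding the two choices of $\varphi$ yields
\[
\Var(h)\le\E(h-a)^2\le3\sigma G\E|h-a|\le3\sigma G\E h .
\]
The last step holds because a median minimizes the mean absolute deviation and $h\ge0$.
\end{proof}

We need two more facts, both standard. The first is an exponential-moment form of the near-optimality of log-concave draws; compare~\cite{KV06}.

\begin{lemma}\label{lem:dilate}
Let $U$ be continuous and convex on $\Theta$, and let $p\propto e^{-U}$. For every $\theta^\star\in\Theta$,
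$\E_{\theta\sim p}\,e^{(U(\theta)-U(\theta^\star))/2}\le2^d$.
\end{lemma}

\begin{proof}
By convexity and a change of variables,
\[
\int_\Theta e^{-(U(\theta)+U(\theta^\star))/2}\,d\theta\le\int_\Theta e^{-U((\theta+\theta^\star)/2)}\,d\theta\le2^d\int_\Theta e^{-U(\theta)}\,d\theta.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:mart}
Let $X_1,X_2,\ldots\in[0,M]$ be adapted to a filtration, and let $\bar X_i$ be the conditional mean of $X_i$ given the past. Fix $\alpha\in(0,1]$, $\beta'>0$ and a sign. With probability at least $1-e^{-\beta'}$, for all $t$,
\[
\pm\sum_{i\le t}(X_i-\bar X_i)\le\alpha\sum_{i\le t}\bar X_i+\frac{M\beta'}\alpha .
\]
\end{lemma}

\begin{proof}
Since $e^z\le1+z+z^2$ for $|z|\le1$ and $X_i^2\le MX_i$, the conditional mean of $e^{\pm\alpha X_i/M}$ is at most $e^{(\pm\alpha+\alpha^2)\bar X_i/M}$. So $\exp\big(\frac\alpha M\sum_{i\le t}(\pm(X_i-\bar X_i)-\alpha\bar X_i)\big)$ is a nonnegative supermartingale started at one. Apply Ville's maximal inequality.
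\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sco}]
Replacing each $h_t$ by $h_t-\min_\Theta h_t$ leaves every $p_t$ unchanged and lowers $g$ by a nonnegative constant. The conclusion for the shifted functions implies the original one. We may therefore assume $0\le h_t\le M$. We use repeatedly that
\begin{equation}\label{eq:nbig}
M\beta/\alpha\le n\eta .
\end{equation}
Let $D=v\eta$ and $K=\{\theta\in\Theta:g(\theta)\le D/\alpha\}$. This set is convex and does not depend on the sample. In Steps 1 and 2 we suppose that $K$ has positive volume, and $\av{\cdot}_t$ denotes expectation under $p_t$ conditioned on $K$.

\emph{Step 1: multiplicative stability.}
We show that for $n<t\le2n$ and every sample,
\begin{equation}\label{eq:stab}
\av{h_t}_{t-1}\le(1+3\alpha)\av{h_t}_t+3\alpha\av{g_t}_t+5\eta .
\end{equation}
Since $g_t-g_{t-1}=(h_t-g_t)/(t-1)$, we have
\[
U_t-U_{t-1}=c_t(h_t-g_t),\qquad c_t=\frac{d\lambda}{\eta(t-1)}\le\frac{2d}{\eta n}.
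\]
For $s\in[0,1]$, let $\E_s$ refer to the density on $K$ proportional to $\exp(-(1-s)U_t-sU_{t-1})$. Then $\frac{d}{ds}\E_s\varphi=c_t\Cov_s(\varphi,h_t-g_t)$ for bounded $\varphi$. Lemma~\ref{lem:var} applies to each of these densities with $\sigma=\rho/\sqrt d$. So for $\varphi\in\{h_t,g_t\}$,
\[
c_t\Var_s(\varphi)\le\min\Big\{\frac{6\sqrt d\,\rho G}{\eta n}\E_s\varphi,\ \frac{2\rho^2G^2}{\eta n}\Big\}\le\alpha\E_s\varphi+2\eta,
\]
because $n$ is at least one of the two terms of the minimum in \eqref{eq:params}.

Let $S(s)=\E_s(h_t+g_t)$. Then $S'=c_t(\Var_sh_t-\Var_sg_t)\le\alpha S+2\eta$. By Gr\"onwall's inequality, $S(s)\le e^\alpha(S(0)+2\eta)\le2S(0)+4\eta$. Consequently
\[
\frac d{ds}\E_sh_t\le\tfrac32c_t\Var_sh_t+\tfrac12c_t\Var_sg_t\le\tfrac32\alpha S(s)+4\eta\le3\alpha S(0)+5\eta .
\]
Integration over $[0,1]$ gives \eqref{eq:stab}.

\emph{Step 2: generalization on $K$.}
We use the two martingales of~\cite{ACSZ23}. Given $h_1,\dots,h_{t-1}$, the variable $\av{h_t}_{t-1}\in[0,M]$ has mean $\av g_{t-1}$. By Lemma~\ref{lem:mart} and \eqref{eq:nbig}, with probability at least $1-e^{-\beta}$,
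\begin{equation}\label{eq:fwd}
\frac{1-\alpha}n\sum_{t\in I}\av g_t\le\frac1n\sum_{t=n+1}^{2n}\av{h_t}_{t-1}+\eta .
\end{equation}
Next, let $\mathcal G_t$ be generated by the multiset $\{h_1,\dots,h_t\}$ and by $h_{t+1},\dots,h_{2n}$. These $\sigma$-fields increase as $t$ decreases. The density $p_t$ is $\mathcal G_t$-measurable, and given $\mathcal G_t$ the function $h_t$ is a uniform element of the multiset. Hence $\av{h_t}_t$ is $\mathcal G_{t-1}$-measurable and has conditional mean $\av{g_t}_t$ given $\mathcal G_t$. Apply Lemma~\ref{lem:mart} in the order $t=2n,\dots,n+1$. With probability at least $1-e^{-\beta}$,
\begin{equation}\label{eq:rev}
\frac1n\sum_{t=n+1}^{2n}\av{h_t}_t\le(1+\alpha)Q+\eta,\qquad\text{where }Q=\frac1n\sum_{t=n+1}^{2n}\av{g_t}_t .
\end{equation}
By \eqref{eq:stab} and \eqref{eq:rev}, the right side of \eqref{eq:fwd} is at most $(1+7\alpha+3\alpha^2)Q+(7+3\alpha)\eta$. Shifting the range of summation in $Q$ to $I$ changes it by at most $M/n\le\alpha\eta$. For $\alpha\le1/30$ we have
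\[
\frac{1+7\alpha+3\alpha^2}{1-\alpha}\le1+9\alpha,\qquad(1+9\alpha)\alpha+\frac{7+3\alpha}{1-\alpha}\le8 .
\]
Therefore
\begin{equation}\label{eq:gen}
\frac1n\sum_{t\in I}\av{g-(1+9\alpha)g_t}_t\le8\eta .
\end{equation}

\emph{Step 3: a crude uniform bound.}
Take an $(\eta/G)$-net of $\Theta$ with at most $(1+M/\eta)^d$ points. At each of them apply Lemma~\ref{lem:mart} to the values of $h_1,h_2,\dots$, with both signs and $\beta'=\beta+\log2+d\log(1+M/\eta)$. By \eqref{eq:nbig}, with probability at least $1-e^{-\beta}$ we have $|g_t-g|\le\alpha g+\beta'\eta$ on the net for all $t\in I$. Passing from the net to $\Theta$ costs $(2+\alpha)\eta$, so
\begin{equation}\label{eq:unif}
|g_t(\theta)-g(\theta)|\le\alpha g(\theta)+D\qquad\text{for all }\theta\in\Theta,\ t\in I .
\end{equation}
The large quantity $D$ will affect only the number $J$ of draws.

\emph{Step 4: few draws suffice.}
Fix a sample that satisfies \eqref{eq:unif}, and also \eqref{eq:gen} if $K$ has positive volume. Define
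\[
Y_t(\theta)=\begin{cases}g(\theta)-(1+9\alpha)g_t(\theta),&\theta\in K,\\-12D,&\theta\in\Theta\setminus K.\end{cases}
\]
On $K$, \eqref{eq:unif} gives $|g_t-g|\le2D$, and so
\[
2D\ge Y_t\ge-2D-9\alpha(D/\alpha+2D)\ge-12D .
\]
Outside $K$ it gives $g_t\ge(1-2\alpha)g$, and so
\[
g-\lambda g_t\le-(13\alpha-30\alpha^2)g\le-12\alpha g\le-12D .
\]
Thus $g-\lambda g_t\le Y_t$ and $Y_t\in[-12D,2D]$ on all of $\Theta$.

If $K$ has positive volume, then $\E_{p_t}Y_t\le\av{Y_t}_t$, since $Y_t$ takes its smallest possible value outside $K$. By \eqref{eq:gen}, $\frac1n\sum_{t\in I}\E_{p_t}Y_t\le8\eta$. If $K$ has zero volume, this average equals $-12D$ and the same bound holds. Given the sample, the variables $Y_{\tau_j}(\theta_j)$ are therefore i.i.d.\ with mean at most $8\eta$. By Hoeffding's inequality, except with probability $\exp(-2J\eta^2/(14D)^2)\le e^{-\beta}$,
\begin{equation}\label{eq:draws}
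\frac1J\sum_{j=1}^J(g-\lambda g_{\tau_j})(\theta_j)\le9\eta .
\end{equation}

\emph{Step 5: comparison.}
Let $\theta^\star$ minimize $f+(1+17\alpha)g$ over $\Theta$. It does not depend on the sample. Condition on the sample and on all $\tau_j$, multiply the bounds of Lemma~\ref{lem:dilate} over $j$, and use Markov's inequality. With probability at least $1-e^{-\beta}$,
\[
\frac1J\sum_j\big(U_{\tau_j}(\theta_j)-U_{\tau_j}(\theta^\star)\big)\le2d\log2+\frac{2\beta}J\le\frac{3d}2 .
\]
The regularizer in \eqref{eq:gibbs} takes values in $[0,d/2]$. Hence
\begin{equation}\label{eq:opt}
\frac1J\sum_j(f+\lambda g_{\tau_j})(\theta_j)\le f(\theta^\star)+\lambda\max_{t\in I}g_t(\theta^\star)+2\eta .
\end{equation}
By Lemma~\ref{lem:mart} and \eqref{eq:nbig}, with probability at least $1-e^{-\beta}$,
\begin{equation}\label{eq:comp}
\max_{t\in I}g_t(\theta^\star)\le(1+\alpha)g(\theta^\star)+\eta .
\end{equation}
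Add \eqref{eq:draws} and \eqref{eq:opt}, insert \eqref{eq:comp}, and use the convexity of $f+g$:
\[
(f+g)(\hat\theta)\le f(\theta^\star)+\lambda(1+\alpha)g(\theta^\star)+(11+\lambda)\eta\le f(\theta^\star)+(1+17\alpha)g(\theta^\star)+13\eta .
\]
The six exceptional events are those of \eqref{eq:fwd}, \eqref{eq:rev} and \eqref{eq:unif}--\eqref{eq:comp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The vector $\hat b$ is the average of $m$ independent copies of a vector $Z$ with mean $\bPsi\tp\mu^{\pi_E}$, $\norm Z_1\le LH$ and $\norm Z_\infty\le H$. In particular $\norm Z_2^2\le LH^2$, so $\E\norm{\hat b-\E Z}_1\le H\sqrt{n_cL/m}$ by the Cauchy--Schwarz inequality. Changing one trajectory changes this norm by at most $2LH/m$. By McDiarmid's inequality, with probability at least $1-e^{-\beta}$,
\[
\norm{\hat b-\bPsi\tp\mu^{\pi_E}}_1\le H\sqrt{n_cL/m}+LH\sqrt{2\beta/m}\le\eps/4 .
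\]
On this event $|f(\theta)-\ell(\bPhi\theta)|\le\eps/4$ for all $\theta$.

Since $\bar\kappa\le2$, we have $\alpha\le1/30$. Condition on the trajectories and apply Proposition~\ref{prop:sco} with $g=LH\,V$, $17\alpha=\bar\kappa/8$ and $13\eta=\eps/4$. Together with \eqref{eq:transfer}, it gives for all $\theta\in\Theta$
\[
\ell(\mu_{\hat\theta})\le f(\hat\theta)+g(\hat\theta)+\frac\eps4
\le\ell(\bPhi\theta)+\Big(1+\frac\kappa8\Big)LH\,V(\theta)+\frac\eps8V(\theta)+\frac{3\eps}4 .
\]
If $V(\theta)\le2$, this implies \eqref{eq:A}. If $V(\theta)>2$, then \eqref{eq:A} holds because $\ell(\mu_{\hat\theta})\le2LH$. Inequality \eqref{eq:B} follows from \eqref{eq:transfer}. The failure probability so far is at most $7e^{-\beta}$. Since $\rho G/\eta=52R$, \eqref{eq:params} gives $T=O(1+T^\star(\kappa))$.

For the running time we use polynomial-time log-concave sampling~\cite{LV06}, in the following form. If $U$ is convex and $G'$-Lipschitz on $\Theta$, then the density proportional to $e^{-U}$ can be sampled within total variation distance $\delta'$ using $\poly(d,\log(2+\rho G'),\log(1/\delta'))$ evaluations of $U$ and arithmetic operations. We have $\norm{\bPhi\theta}_1\le C_1\norm\theta_2$, so $f$ is Lipschitz with constant $LC_1\le G$. Thus $U_t$ is $G'$-Lipschitz with $\rho G'\le d(3\rho G/\eta+1)\le dT$. One evaluation costs $O((T+n_c)d)$ operations, and $J\le\poly(d,\log(T/\delta))$. Take $\delta'=e^{-\beta}/J$. Approximate sampling then adds at most $e^{-\beta}$ to the failure probability, for a total of $8e^{-\beta}=\delta$.
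\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The instances consist of $k$ blocks. In each block the learner chooses between a safe action, whose feature is exact, and a risky action, whose feature is too optimistic. The extent of the optimism can be learned only from a small hidden set of constraints.

\emph{Step 1: the instances.}
The parameters are an integer $k$ with $1\le k\le(d-1)/2$, a mass $\omega\in(0,1]$, and rational numbers $r,\Delta\ge0$ and $\zeta$ such that $r+2\Delta\le1$ and
\begin{equation}\label{eq:zeta}
\zeta_0\le\zeta\le1,\qquad\text{where }\zeta_0=\frac{40\,\omega\sqrt k}{\rho C}.
\end{equation}
The integer $N$ will tend to infinity along values for which the counts below are integers.

There are three absorbing states $z_0$, $z_{\rm good}$ and $z_{\rm bad}$. Block $j\le k$ has $N$ decision states $x_{j,i}$ and $N$ \emph{cells} $\{y_{j,i},y'_{j,i}\}$. The distribution $\nu_0$ puts mass $\omega/(kN)$ on each decision state and the rest on $z_0$. Every action leads from $y_{j,i}$ to $z_{\rm good}$ and from $y'_{j,i}$ to $z_{\rm bad}$. The actions are \textsf{risky}, \textsf{safe} and $N$ \emph{keys}. We write $a_0$ for one fixed action.

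The hidden data are drawn at random. Each block has an independent uniform bit $\xi_j$; put $r_j=r+2\Delta\xi_j$. A uniform set of $\zeta N$ cells of the block is \emph{active}. A uniform subset of $r_j\zeta N$ active cells is \emph{broken}, and the other active cells are \emph{intact}. The \emph{type} of a cell is inactive, intact or broken. Each decision state has an independent uniform correct key. The transitions from a decision state of block $j$ are as follows.
\begin{itemize}[nosep]
\item \textsf{risky} selects a uniform active cell $i$ of the block. It leads to $y_{j,i}$ if the cell is intact and to $y'_{j,i}$ if it is broken.
\item \textsf{safe} leads to $z_{\rm bad}$ with probability $r+\Delta$ and to $z_{\rm good}$ otherwise.
\item The correct key leads to $z_{\rm good}$ and every other key to $z_{\rm bad}$.
\end{itemize}
The true cost $\psi$ equals $-1$ at $z_{\rm good}$ and all $y_{j,i}$, equals $1$ at $z_{\rm bad}$ and all $y'_{j,i}$, and vanishes elsewhere. All $L$ columns of $\bPsi$ equal $\psi$. The expert plays the correct key at decision states and $a_0$ elsewhere. It is optimal, with $\av{\psi,\mu^{\pi_E}}=-\gamma H\omega$. Every policy satisfies
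\begin{equation}\label{eq:lossbad}
\ell(\mu^\pi)=2\gamma LH\cdot\Prob^\pi_{\nu_0}[\text{the trajectory reaches }z_{\rm bad}] .
\end{equation}

Let $s=2\omega/(\rho\sqrt k)\le1$. We use $2k+1$ features and set the others to zero. The feature $\phi_0$ has mass $H$ at $(z_0,a_0)$. The nonzero entries of the two features of block $j$ are
\begin{align*}
\phi_j^{\rm risky}:&\quad\tfrac sN\text{ at each }(x_{j,i},\textsf{risky}),\quad
\tfrac{\gamma s}{\zeta N}\text{ at }(y_{j,i},a_0)\text{ for active }i,\quad\gamma^2Hs\text{ at }(z_{\rm good},a_0);\\
\phi_j^{\rm safe}:&\quad\tfrac sN\text{ at each }(x_{j,i},\textsf{safe}),\quad
\gamma Hs(r+\Delta)\text{ at }(z_{\rm bad},a_0),\quad\gamma Hs(1-r-\Delta)\text{ at }(z_{\rm good},a_0).
\end{align*}
Both have mass $sH$, so $\norm\bPhi_1=H$. The operator $(B-\gamma P)\tp$ maps each of them to the vector equal to $s/N$ on the decision states of block $j$ and zero elsewhere, with one exception. At each broken cell, the image of $\phi_j^{\rm risky}$ has the additional entries $\gamma s/(\zeta N)$ at $y_{j,i}$ and $-\gamma s/(\zeta N)$ at $y'_{j,i}$.

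\emph{Step 2: admissibility and the information in a query.}
Whatever the hidden data, the rows of $\bPhi$ have Euclidean norm at most
\begin{itemize}[nosep]
\item $H$ at $(z_0,a_0)$, and $sH\sqrt{2k}\le\sqrt2H$ at each of $(z_{\rm good},a_0)$ and $(z_{\rm bad},a_0)$;
\item $s/N$ at each of the $2kN$ pairs $(x_{j,i},\textsf{risky})$ and $(x_{j,i},\textsf{safe})$;
\item $s/(\zeta N)$ at each of the $kN$ pairs $(y_{j,i},a_0)$.
\end{itemize}
The other rows vanish, and these bounds sum to less than $4H+3ks/\zeta$. For $(B-\gamma P)\tp\bPhi$ the corresponding bounds are $1$ at $z_0$, $\sqrt2s/N$ at decision states, $s/(\zeta N)$ at cell states, and zero elsewhere. They sum to less than $H+4ks/\zeta$. Increase all the bounds by a small positive constant and take $q_1,q_2$ proportional to them. These distributions do not depend on the hidden data. Since $\zeta_0=20ks/C$,
\[
2C_1+C_2<9H+10ks/\zeta\le C .
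\]

To make all entries positive, add a small $\upsilon>0$ to every entry of $\bPhi$ and multiply by $H/(H+\upsilon|\X||\A|)$. For small $\upsilon$ the instance is then admissible. The addition changes row $x'$ of $(B-\gamma P)\tp\bPhi$ by an amount that depends only on $\sum_{x,a}P(x'|x,a)$. For a cell state this sum is determined by the type of the cell. For every other state it does not depend on the hidden data.

The input of the learner, apart from the trajectories, is thus the same for all hidden data. A trajectory reveals at most one correct key. The answer to a query is determined by the type of one cell or by one correct key, and we may give the learner that type or key.

Below we compute the right sides of the inequalities in the theorem at $\upsilon=0$, at one comparator per instance. They are continuous at $\upsilon=0$. For $\ell(\mu_\theta)$ this follows from \eqref{eq:lossbad}, because our comparators have positive mass at every decision state. For each $N$ there are finitely many instances, so we can fix $\upsilon$ such that all these right sides change by less than $\eps/2$.

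\emph{Step 3: reduction to estimating the bits.}
Let $\chi$ be the probability that $\hat\pi$ plays the correct key at time zero, averaged over all decision states. At most $T+m$ keys are revealed, and the others remain uniform given all that the learner has seen. Hence
\begin{equation}\label{eq:chi}
\E\chi\le(T+m+1)/N .
\end{equation}
Let $w_j$ be the probability that $\hat\pi$ plays \textsf{risky} at time zero, averaged over the decision states of block $j$. By \eqref{eq:lossbad},
\begin{equation}\label{eq:learner}
\ell(\mu^{\hat\pi})\ge2\gamma LH\omega\Big(\frac1k\sum_j\big(w_jr_j+(1-w_j)(r+\Delta)\big)-\chi\Big).
\end{equation}

The comparator $\theta^\xi$ gives weight $1-\omega$ to $\phi_0$. It gives weight $\omega/(ks)=\rho/(2\sqrt k)$ to $\phi_j^{\rm risky}$ if $\xi_j=0$ and to $\phi_j^{\rm safe}$ if $\xi_j=1$. Its other weights are zero. Its squared norm is at most $1+\rho^2/4\le\rho^2$. With $\bar\xi=\frac1k\sum_j\xi_j$, Step 1 gives
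\[
\ell(\bPhi\theta^\xi)=2\gamma LH\omega\,\bar\xi(r+\Delta),\qquad V(\theta^\xi)=2\gamma\omega(1-\bar\xi)r .
\]
Let $\hat\xi_j=\mathbf 1\{w_j<1/2\}$, and let $F$ be the fraction of blocks with $\hat\xi_j\ne\xi_j$. The $j$-th summand in \eqref{eq:learner} equals $r+\xi_j\Delta+|1-\xi_j-w_j|\Delta$, and $|1-\xi_j-w_j|\ge\frac12$ when $\hat\xi_j\ne\xi_j$. So for $\kappa\ge0$,
\begin{equation}\label{eq:excess}
\ell(\mu^{\hat\pi})-\ell(\bPhi\theta^\xi)-(1+\kappa)LH\,V(\theta^\xi)\ge2\gamma LH\omega\Big(\frac{\Delta F}2-\kappa r-\chi\Big).
\end{equation}

For part (i) take $r=2^{-10}$. For part (ii) take $r=0$ and $\kappa=1$. In that case $V(\theta^\xi)=0$ and $\mu_{\theta^\xi}=\bPhi\theta^\xi$, so the inequality in (ii) coincides with \eqref{eq:A} at $\theta^\xi$. In both cases let
\[
\Delta_0=\frac\kappa{16}+\frac{64\eps}{LH}\le\frac18,\qquad\Delta\in[\Delta_0,2\Delta_0]\text{ rational},\qquad\omega=\frac{64\eps}{LH\Delta}\le1 .
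\]
Then $\kappa r\le\Delta/64$, $\Delta\le128\bar\kappa$ and $\zeta_0=2560\sqrt k/(R\Delta)$. We will use only values of $k$ for which $\zeta_0\le1$, and we take $\zeta\le2\zeta_0$ in \eqref{eq:zeta}. If $F\ge1/8$ and $\chi\le\Delta/64$, the right side of \eqref{eq:excess} is at least $LH\omega\Delta/32=2\eps$, and the learner fails. By \eqref{eq:chi} and Markov's inequality, a successful learner therefore has
\begin{equation}\label{eq:success}
\Prob[F\ge1/8]\le\delta+o(1)\qquad(N\to\infty).
\end{equation}

\emph{Step 4: the cost of estimating the bits.}
We use Assouad's method. Consider an idealized experiment in which, given $\xi$, each newly queried cell of block $j$ is independently inactive, intact or broken with probabilities $1-\zeta$, $\zeta(1-r_j)$ and $\zeta r_j$. Removing at most $T$ of $N$ cells changes the distribution of types by at most $T/N$ in total variation. So the real and idealized experiments can be coupled to agree except with probability $T^2/N$, and \eqref{eq:success} also holds in the idealized one. We work there from now on.

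The Kullback--Leibler divergence of one type under $\xi_j=0$ relative to $\xi_j=1$ is $\zeta$ times that of $\mathrm{Bernoulli}(r)$ relative to $\mathrm{Bernoulli}(r+2\Delta)$. As $2^{-10}\le r+2\Delta\le3/4$, it is at most
\[
\zeta\,\frac{(2\Delta)^2}{(r+2\Delta)(1-r-2\Delta)}\le2^{14}\zeta\Delta^2 .
\]
Let $T_j$ be the number of cells queried in block $j$. Apply the chain rule for fixed values of the other bits, and then convexity of the divergence. The divergence between the laws of the learner's transcript under $\xi_j=0$ and under $\xi_j=1$ is at most $2^{14}\zeta\Delta^2\E[T_j\mid\xi_j=0]\le2^{15}\zeta\Delta^2\E T_j$.

The Bretagnolle--Huber inequality~\cite[Chapter 2]{T09} states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Hence $\Prob[\hat\xi_j\ne\xi_j]\ge\frac14\exp(-2^{15}\zeta\Delta^2\E T_j)$. By Jensen's inequality and $\sum_jT_j\le T$,
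\begin{equation}\label{eq:assouad}
\E F\ge\frac14\exp\Big(-\frac{2^{15}\zeta\Delta^2T}k\Big)\ge\frac14\exp\Big(-\frac{c_1\Delta T}{\sqrt k\,R}\Big),\qquad c_1=2^{15}\cdot5120 .
\end{equation}

First take $k=1$. This is allowed, since $\rho C\ge72$ gives $\zeta_0<1$. Now $F\in\{0,1\}$. Letting $N\to\infty$ in \eqref{eq:success} and \eqref{eq:assouad},
\[
T\ge\frac R{c_1\Delta}\log\frac1{4\delta}\ge\frac{2R}{7c_1\Delta}\log\frac8\delta .
\]
Next take
\[
k=\max\Big\{1,\ \min\big\{\lfloor(d-1)/2\rfloor,\ \lfloor(R\Delta/2560)^2\rfloor\big\}\Big\}.
\]
Again $\zeta_0\le1$, and $\sqrt k\ge\frac12\min\{\sqrt d,R\Delta/2560\}$. By \eqref{eq:success}, $\E F\le\frac18+\delta+o(1)\le\frac3{16}+o(1)$. So \eqref{eq:assouad} gives
\[
T\ge\frac{\log(4/3)}{c_1}\cdot\frac{\sqrt k\,R}\Delta\ge\frac{\log(4/3)}{2c_1}\min\Big\{\frac{\sqrt d\,R}\Delta,\frac{R^2}{2560}\Big\}.
\]
Averaging the two bounds and using $\Delta\le128\bar\kappa$ proves (i) and (ii).

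\emph{Step 5: negative $\kappa$.}
Take $k=\omega=\zeta=1$, $r=1/2$ and $\Delta=0$. Let $\theta$ give weight $\rho/2$ to $\phi_1^{\rm risky}$ and zero to the other features. Then $\ell(\bPhi\theta)=0$ and $V(\theta)=\gamma$, while \eqref{eq:learner} gives $\ell(\mu^{\hat\pi})\ge\gamma LH(1-2\chi)$. Therefore
\[
\ell(\mu^{\hat\pi})-\ell(\bPhi\theta)-(1+\kappa)LH\,V(\theta)\ge\gamma LH(|\kappa|-2\chi)\ge2\eps-2LH\chi .
\]
By \eqref{eq:chi}, the learner violates \eqref{eq:A} with probability tending to one as $N\to\infty$. This proves (iii).
\end{proof}

\end{document}
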